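# Radical Regardless: Trajectory Properties of Prior Hacking under Changing Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior hacking inverts Jeffrey's update. Aw, Wang and Sidajaya showed that iterating it sends almost every prior to a pure state when the channel is fixed, strictly positive and invertible and the evidence is fixed with full support. They asked how much of this survives when channel and evidence change. We prove that almost every prior still radicalizes under independent, Markovian, periodic or convergent sequences of channels and evidence, of any shape and rank, provided that likelihood ratios are bounded and the rounds keep distinguishing the inputs. Behind this lies a bound for arbitrary sequences with bounded likelihood ratios: on $d$ inputs, the $\chi^2$-information accumulated over $N$ hacks is at most $(d-1+o(1))\log N$ for almost every prior. The constant $d-1$ is optimal. For a fixed but otherwise arbitrary channel and evidence, we show that every infinite trajectory converges exponentially fast, and we determine exactly which limits occur. Finally, two changes of evidence suffice to overcome the known obstruction to steering.

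## I. Introduction

Repeating Jeffrey's update [1] on the same evidence is a classical way of computing a maximum-likelihood estimate [2, 3]. The reverse operation has received attention only recently. An agent who holds a conclusion can search for a prior whose update is that conclusion, and so present a settled opinion as the result of an inference. Aw and Sidajaya [4] named this *prior hacking* and related it to matrix scaling and Schrödinger bridges.

Aw, Wang and Sidajaya [5] studied an agent who does this repeatedly, treating each engineered prior as the next conclusion to defend. They fix a strictly positive, invertible channel and full-support evidence. Their main result is that every trajectory converges and that almost every one *radicalizes*, meaning that its limit is a pure state [5, Theorems 4 and 5, Corollary 3]. To our knowledge, this is the strongest earlier result on iterated prior hacking.

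Their proof uses a monotone divergence, the finiteness of the set of fixed points, and center-stable manifolds. None of these is available once the evidence changes, even if only because it is resampled in each round. They leave three questions open for that setting. Does radicalization persist? Can agents pass from one phase to another? Can changing evidence steer agents to conclusions that fixed evidence cannot reach?

We answer all three. Our main result, Theorem 3, gives almost-everywhere radicalization for broad classes of changing channels and evidence. It contains [5, Corollary 3] as the constant, invertible case. Theorem 2 describes what survives when the changes follow no pattern, and Theorem 6 shows that convergence itself can then fail for every prior. In the fixed setting, Theorem 5 removes positivity, invertibility and full support from the convergence theorem of [5] and sharpens its conclusion.

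Our starting point is to track volume in log-odds coordinates. This idea comes from evolutionary game theory [6]. Cheung and Piliouras [7, 8] compared exponential volume growth with the polynomial volume of the reachable region, and deduced that multiplicative weights in zero-sum games comes near pure strategies from a dense set of starting points. Theorem 1 adapts that comparison. To obtain convergence, we use it a second time, in a frame that moves with one pure state. The growth rates attached to pure states below are analogues of invasion rates in population dynamics [9].

Section II treats a single update, and Section III states the results on trajectories. Sections IV and V discuss them and conclude. The main text gives proof sketches, and Appendix A gives the complete arguments.

## II. Volume Properties of Jeffrey's Update

Let $X=\{1,\dots,d\}$ with $d\ge2$. Let $\Delta$ be its probability simplex, with pure states $\delta_x$ and uniform probability measure $\mu$. A *round* consists of a channel $\varphi(y|x)$ from $X$ to any finite set, together with evidence $q$ on that set. Sums over $y$ run over $\operatorname{supp}q$. Jeffrey's update is

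$$
[F\gamma](x)=\gamma(x)\,g_x(\gamma),\qquad g_x(\gamma)=\sum_y q(y)\frac{\varphi(y|x)}{[\varphi\gamma](y)}. \tag{1}
$$

We assume that every observed output can arise from some input, and that every input can produce some observed output. Otherwise no interior state can be hacked at all. Thus $F$ maps $\operatorname{int}\Delta$ into itself.

The update defines a joint distribution $\pi(x,y)=q(y)\varphi(y|x)\gamma(x)/[\varphi\gamma](y)$, with marginals $\gamma'=F\gamma$ and $q$. Its $\chi^2$-information is

$$
I(\gamma)=\sum_{x,y}\frac{\pi(x,y)^2}{\gamma'(x)q(y)}-1\ \ge 0 .
$$

This measures how much the output says about the input, by the agent's own account.

We identify an interior state with its log-odds $\theta=\log\gamma\in\mathbb R^X/\mathbb R\mathbf 1$ and put $\|\theta\|=\max_x\theta_x-\min_x\theta_x$. Volume means Lebesgue measure in the coordinates $\theta_x-\theta_d$. Splitting a ball according to its smallest coordinate gives $d$ unimodular images of a cube, so

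$$
\operatorname{vol}\{\|\theta\|\le r\}=d\,r^{d-1}. \tag{2}
$$

The density of $\mu$ with respect to volume is $(d-1)!\prod_x\gamma(x)$. In particular, the two measures have the same null sets.

**Lemma 1.** *In log-odds coordinates, $DF$ has eigenvalues $1-\kappa_1,\dots,1-\kappa_{d-1}$, where $\kappa_j\in[0,1]$ and $\sum_j\kappa_j=I(\gamma)$. Hence*

$$
0\le\det DF\le e^{-I(\gamma)}. \tag{3}
$$

*If $\varphi>0$, then $F$ is a diffeomorphism of $\operatorname{int}\Delta$.*

*Proof.* The map is $\theta\mapsto\theta+\log g(e^\theta)$. Its derivative is $\mathbb I-P$, where $P(x,x')=\sum_y\pi(y|x)\pi(x'|y)$. The matrix $P$ is stochastic and is similar to $AA^{\mathsf T}$, with $A(x,y)=\pi(x,y)/\sqrt{\gamma'(x)q(y)}$. Its eigenvalues therefore lie in $[0,1]$ and sum to $1+I$. Passing to the quotient by $\mathbb R\mathbf 1$ removes one eigenvalue equal to $1$.

If $\varphi>0$, then $P>0$, so all $\kappa_j<1$ by Perron–Frobenius. Also $F$ differs from the identity by a bounded map, so it is proper. By Hadamard's theorem [10], a proper local diffeomorphism of Euclidean space is a diffeomorphism. ∎

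The lemma combines the classical description of the EM derivative by missing information [11] with the decomposition of $\chi^2$-information into squared canonical correlations [12]. That positive channels can always be hacked is known from [4].

### A. Stepwise Estimates

For $\varphi>0$, define the *spread* of the round as $\max_{x,x',y}\log[\varphi(y|x)/\varphi(y|x')]$. Also put

$$
\ell(x|a)=\log g_x(\delta_a),\qquad
L(x)=\sum_yq(y)\log\frac{\varphi(y|x)}{\varphi(y|1)},\qquad
v(x,x')=\operatorname{Var}_{y\sim q}\log\frac{\varphi(y|x)}{\varphi(y|x')}.
$$

Here $\ell(x|a)$ is the rate at which a hacker who is nearly certain of $a$ discounts $x$, and $\ell(a|a)=0$. For full-support $q$, we have $v(x,x')>0$ exactly when the two columns differ.

**Lemma 2.** *If the spread is at most $B$, then $|\log g_x|\le B$ and*

$$
|\log g_x(\gamma)-\ell(x|a)|\le e^{2B}\,(1-\gamma'(a)), \tag{4}
$$

$$
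I(\gamma)\ge e^{-4B}\sum_{x<x'}\gamma'(x)\gamma'(x')\,v(x,x'), \tag{5}
$$

$$
\ell(x|a)\ge L(x)-L(a)+\tfrac12e^{-2B}v(x,a). \tag{6}
$$

*Proof.* See Appendix A.1. ∎

## III. Trajectory Properties of Prior Hacking

Consider rounds $(\varphi_n,q_n)_{n\ge1}$ shared by all agents. A subscript $n$ marks the quantities of round $n$. A *hacking trajectory* from the prior $\eta_0$ is a sequence of interior states with

$$
F_n(\eta_n)=\eta_{n-1}.
$$

Except in Section III.D, the channels are strictly positive, so every interior prior has exactly one trajectory. We write

$$
\mathcal I_N=\sum_{n=1}^N I_n(\eta_n),\qquad
\epsilon_n=1-\max_x\eta_n(x),\qquad
T_N=\sum_{n=0}^{N-1}\epsilon_n .
$$

We call $\epsilon_n$ the *doubt* and $T_N$ the *total doubt*.

### A. An Information Budget

**Theorem 1.** *For any sequence of rounds, let $\Lambda_N$ be the sum of the first $N$ spreads. Then*

$$
\int e^{\mathcal I_N}\,d\mu(\eta_0)\le 2\,(\Lambda_N+d)^{d-1}. \tag{7}
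$$

*If the spreads are bounded, almost every prior satisfies*

$$
\mathcal I_N\le(d-1)\log N+2\log\log N+O(1). \tag{8}
$$

*For every $d$, there is a sequence with spreads $\log2$ under which every interior prior satisfies $\limsup_N\mathcal I_N/\log N\ge d-1$.*

*Proof.* Hacking expands volume by at least $e^{\mathcal I_N}$, while moving each point by only $O(\Lambda_N)$. For optimality, we stretch the $d-1$ directions one after another. See Appendix A.2. ∎

### B. Doubt and Radicalization

From now on the rounds may be random and adapted to a filtration $(\mathcal F_n)$. Statements about almost every prior are then understood to hold almost surely. For deterministic rounds, the conditional expectations below can be dropped.

Call the sequence **regular** if its spreads are bounded by a constant $B$ and there are constants $m\in\mathbb N$ and $c>0$ with

$$
\mathbb E\Big[\sum_{k=n+1}^{n+m}v_k(x,x')\,\Big|\,\mathcal F_n\Big]\ge c\qquad\text{for all }n\ge0,\ x\ne x'. \tag{9}
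$$

This says that each pair of inputs keeps being distinguished. It imposes no rank condition, and channels with two outputs can satisfy it for any $d$.

**Theorem 2.** *For a regular sequence, almost every prior has $T_N=O(\log N)$ and satisfies exactly one of the following.*

1. *It radicalizes to some $a$, and $\sum_n(1-\eta_n(a))<\infty$.*
2. *It abandons every alternative infinitely often: $\liminf_n\eta_n(x)=0$ for all $x$.*

*The order $\log N$ cannot be improved in general.*

*Proof.* By (5), doubt consumes the budget of Theorem 1. If some alternative is never abandoned, the trajectory departs from a fixed sequence of translations by only $O(1+\mathcal I_N)$. The available volume is then polynomial in $\mathcal I_N$, while the expansion is exponential in it. See Appendix A.3. ∎

Each of the following two conditions excludes the second alternative.

- The sequence is **ranked** if there are a total order $\succ$ on $X$ and constants $m\in\mathbb N$ and $c>0$, possibly different from those in (9), with
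$$
\mathbb E\Big[\sum_{k=n+1}^{n+m}\ell_k(a|b)\,\Big|\,\mathcal F_n\Big]\ge c\qquad\text{for all }n\ge0,\ a\succ b. \tag{10}
$$
- The sequence has **nonzero averages** if, almost surely, the limits $\lambda(x|a)=\lim_N\frac1N\sum_{k\le N}\ell_k(x|a)$ exist and are nonzero for all $x\ne a$.

We can now state the main result.

**Theorem 3.** *Suppose that a regular sequence is ranked or has nonzero averages. Then almost every prior radicalizes, with finite total doubt.*

*Proof.* In the ranked case, take the highest-ranked input that is the agent's favorite infinitely often. Time spent favoring lower inputs pushes it down, and only doubt can make up the loss. That time is therefore $O(1+T_N)$, and the second volume argument applies. In the other case, the favorite changes so rarely that long-run averages govern the motion between changes. See Appendix A.4. ∎

By (6), a ranking arises whenever the average likelihoods settle down uniformly, even if some of them are equal. No genericity assumption is therefore needed in the next statement.

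**Corollary 1.** *Almost every prior radicalizes under any regular sequence that is*

1. *deterministic and convergent (in particular, constant) or periodic;*
2. *independent and identically distributed; or*
3. *a function of a finite irreducible Markov chain.*

*Moreover, each round with $\varphi>0$ and $v(x,x')>0$ for all $x\ne x'$ has a neighborhood such that almost every prior radicalizes under any sequence in that neighborhood.*

*Proof.* In cases 1–3, the averages $\mathbb E[\frac1M\sum_{k=n+1}^{n+M}L_k(x)\mid\mathcal F_n]$ converge as $M\to\infty$ to constants $\bar L(x)$, uniformly in $n$ and in the realization. Order the inputs by $\bar L$, breaking ties arbitrarily. Let $a\succ b$, and take $m,c$ from (9). By (6), the expectation in (10) over a window of length $jm$ is at least $\frac12e^{-2B}jc-o(j)$. This is positive for large $j$.

For the last claim, order the inputs by the values $L(x)$ of the given round. Then (9) and (10) hold with $m=1$, and they persist nearby by continuity. ∎

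### C. Bayes Phases

As in [5], the *Bayes phase* $\mathcal B_a$ is the set of interior priors that radicalize to $a$. Put $\sigma_N(x|a)=\sum_{k=1}^N\ell_k(x|a)$.

**Theorem 4.** *For a regular sequence, the following are almost surely equivalent:*

1. *$\mu(\mathcal B_a)>0$;*
2. *$\sum_{N\ge0}\sum_{x\ne a}e^{-\sigma_N(x|a)}<\infty$;*
3. *$\mathcal B_a$ contains all interior priors sufficiently near $\delta_a$.*

*For almost every prior in $\mathcal B_a$, each $\eta_N(x)e^{\sigma_N(x|a)}$ converges to a positive finite limit.*

*Proof.* See Appendix A.5. ∎

For i.i.d. rounds, condition 2 says that $\mathbb E\,\ell_1(x|a)>0$ for all $x\ne a$. This follows from the strong law and from the fact that a mean-zero random walk returns to a bounded interval infinitely often [13]. Almost every prior then radicalizes exponentially fast, with these expectations as the exact rates.

### D. Which Limits Occur for an Arbitrary Fixed Channel?

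Now fix any round. The channel may be rectangular or singular and may have zeros, so a hack need not exist or be unique [4]. Call $s\in\Delta$ a *strict fixed point* if $\varphi s>0$ on $\operatorname{supp}q$ and

$$
g_x(s)=1\quad(x\in\operatorname{supp}s),\qquad g_x(s)>1\quad(x\notin\operatorname{supp}s).
$$

Call two inputs *twins* if their columns agree on $\operatorname{supp}q$.

**Theorem 5.** *For any fixed round, the following hold.*

1. *Every infinite hacking trajectory converges exponentially fast to a strict fixed point. If that point is interior, the trajectory is constant.*
2. *Every strict fixed point is the limit of an infinite hacking trajectory.*
3. *For almost every prior, the limit of each infinite trajectory from it is supported on a single class of twins.*

*In particular, if there are no twins, almost every prior either cannot be hacked indefinitely or radicalizes however the hacks are chosen.*

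*Proof.* The divergence from an accumulation point can decrease only by an amount proportional to certain exponentially small coordinates. This forces exponential convergence. Part 3 uses (3), which does not require $F$ to be invertible. See Appendix A.6. ∎

The exception for twins is necessary, since their ratio never changes. Even in the setting of [5], the theorem adds a rate and an exact criterion: a Bayes phase or separatrix is nonempty precisely when its limit point is strict.

### E. Can Changing Evidence Prescribe the Conclusion?

With fixed evidence, a prescribed pure state may be out of reach even for a single agent [5, Theorem 8]. Changing evidence removes this obstruction.

**Theorem 6.** *Fix a strictly positive, invertible channel.*

1. *For every input $b$ and compact $K\subset\operatorname{int}\Delta$, some sequence of full-support evidence, changing at most twice, radicalizes every prior in $K$ to $b$.*
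2. *There is a regular sequence of full-support evidence under which the trajectory of every interior prior accumulates at every pure state.*

*Proof.* We gather the priors near one vertex, carry them along an edge, and hold them at its other end. Repeating the first two steps gives part 2. See Appendix A.7. ∎

Part 2 shows that regularity alone would not suffice in Theorem 3, for any channel considered in [5].

## IV. Discussion

### A. How Soft Must the Evidence Be?

Fix a strictly positive channel with distinct columns. Let each $q_n$ be the empirical distribution of a fixed number of fresh samples from a full-support source.

With one sample per round, $v_n=0$ and hacking merely translates the log-odds. For a binary symmetric channel and a fair source, the log-odds perform a symmetric random walk, and no prior radicalizes. With two samples per round, (9) holds, and almost every prior radicalizes exponentially fast by Corollary 1 and Theorem 4. A second observation is therefore enough to change the typical outcome completely.

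### B. Certainty Without a Final Conclusion

Under fixed evidence, becoming certain and settling on a conclusion are the same event. Under changing evidence they come apart. Theorem 6 makes every agent change sides forever. Yet by Theorem 2, for any fixed $\epsilon>0$, almost every agent has doubt above $\epsilon$ in only $O(\log N)$ of the first $N$ rounds. A regular sequence can dictate what a hacking population is certain of, but it cannot keep a positive fraction of that population undecided for a positive fraction of the time.

## V. Conclusion

Radicalization under prior hacking requires neither static evidence nor an invertible channel. Each hack expands log-odds volume at a rate bounded below by the information in the agent's own joint distribution, and there is room for only logarithmically much of it.

Our results for changing rounds assume positive channels, and the convergence theorems assume bounded likelihood ratios. They do not decide convergence for a general stationary ergodic sequence that is not ranked and has a vanishing average. They also do not treat agents who interleave honest updates with hacks, for whom expansion competes with contraction.

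## Appendix A: Proofs

### A.1. Proof for Lemma 2

Each ratio $\varphi(y|x)/[\varphi\gamma](y)$ lies in $[e^{-B},e^B]$, and hence so does $g_x$. Put $t=1-\gamma(a)$, so that $t\le e^B(1-\gamma'(a))$. Then

$$
e^{-Bt}\le1-t+te^{-B}\le\frac{[\varphi\gamma](y)}{\varphi(y|a)}\le1+te^B\le\exp(te^B).
$$

Substituting this in (1) proves (4).

Next let

$$
f_x(y)=\frac{\pi(x,y)}{\gamma'(x)q(y)}=\frac{\varphi(y|x)}{g_x(\gamma)[\varphi\gamma](y)}.
$$

Since $\sum_x\gamma'(x)f_x(y)=1$, the pairwise formula for a variance gives, for any channel,

$$
I(\gamma)=\sum_{x<x'}\gamma'(x)\gamma'(x')\sum_yq(y)\big(f_x(y)-f_{x'}(y)\big)^2. \tag{A1}
$$

In the present case $f_x\ge e^{-2B}$, so $|f_x-f_{x'}|\ge e^{-2B}|\log(f_x/f_{x'})|$. The second moment of this logarithm is at least its variance, which is $v(x,x')$. This proves (5).

Finally, let $Z=\log[\varphi(y|x)/\varphi(y|a)]$ and $\psi(t)=\log\mathbb E_qe^{tZ}$. Then $\psi(0)=0$, $\psi'(0)=L(x)-L(a)$ and $\psi(1)=\ell(x|a)$. For $t\in[0,1]$, $\psi''(t)$ is the variance of $Z$ under a distribution whose density with respect to $q$ is at least $e^{-2B}$. Thus $\psi''(t)\ge e^{-2B}v(x,a)$, and Taylor's formula gives (6). ∎

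### A.2. Proof for Theorem 1

#### The Upper Bound

Write $\theta_n=\log\eta_n$. By Lemma 1, the diffeomorphism $\theta_N\mapsto\theta_0$ has Jacobian at most $e^{-\mathcal I_N}$. The arithmetic–geometric mean inequality and $d!\le2(d-1)^{d-1}$ give

$$
(d-1)!\prod_x\eta_0(x)\le\frac2d\min_x\eta_0(x)\le\frac2d\min\{1,e^{\Lambda_N-\|\theta_N\|}\}.
$$

The last step uses $\eta_0\le e^{\Lambda_N}\eta_N$ and $\min_x\eta_N(x)\le e^{-\|\theta_N\|}$. Changing variables and applying (2),

$$
\int e^{\mathcal I_N}d\mu\le\frac2d\int\min\{1,e^{\Lambda_N-\|\theta\|}\}\,d\theta=2\int_0^\infty e^{-t}(\Lambda_N+t)^{d-1}dt .
$$

Expanding the power and using $j!\le d^j$ for $j<d$ proves (7).

For bounded spreads, Markov's inequality gives

$$
\mu\{\mathcal I_{2^j}>(d-1)\log2^j+2\log j\}=O(j^{-2}).
$$

The Borel–Cantelli lemma and the monotonicity of $\mathcal I_N$ now give (8).

#### The Constant Is Optimal

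For an input $b$, use the channel with outputs $\{0,1\}$ given by $\varphi(1|b)=2/3$ and $\varphi(1|x)=1/3$ for $x\ne b$. Hacking with it preserves the ratios among the inputs other than $b$. Let $r_k=(1-\eta_k(b))/\eta_k(b)$. Take evidence $q^+(1)=1/3$ or $q^-(1)=5/6$. Equation (1) becomes

$$
q^+:\ \ r_{k-1}=r_k\frac{2r_k+3}{2r_k+2},\qquad\qquad q^-:\ \ r_{k-1}=r_k\frac{4r_k+3}{7r_k+4}.
$$

A $q^-$ hack multiplies $r$ by a factor in $(4/3,7/4)$, which tends to $7/4$ as $r\to\infty$. A $q^+$ hack multiplies $r$ by a factor in $(2/3,1)$, and lowers it by at least $1/4$ if $r_k\ge1$.

By (A1), merging the inputs other than $b$ does not change $I$. Lemma 1 for two inputs therefore gives, in a $q^+$ round,

$$
I_k(\eta_k)=1-\frac{d\log r_{k-1}}{d\log r_k}=\frac{r_k}{(r_k+1)(2r_k+3)}=\frac{r_{k-1}-r_k}{r_k+3/2}\ge\log\frac{r_{k-1}+3/2}{r_k+3/2}. \tag{A2}
$$

Let $M=n\lceil(7/4)^n\rceil$. A *$b$-block* consists of $n$ rounds of $q^-$, then $M$ rounds of $q^+$, then $2M$ rounds of $q^-$. The following statements hold for large $n$, uniformly for initial $r$ in a compact subset of $(0,\infty)$.

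- The first part raises $r$ to a value that is both $(7/4)^{n+o(n)}$ and $O((7/4)^n)$.
- The second part lowers $r$ to at most $1$. By (A2), it collects information at least $(1-o(1))\,n\log(7/4)$.
- The third part restores $r$ to at least its initial value, since $(4/3)^2>3/2$.

A *stage* consists of the blocks $b=2,\dots,d$ with a common $n$. Taken together, the blocks preceding $b$ preserve $\eta(1)/\eta(b)$ and increase none of the ratios $\eta(x)/\eta(b)$. So if a stage starts in a compact set of interior states, every block starts with $r$ in a compact interval independent of $n$. The stage collects at least $(d-1-o(1))\,n\log(7/4)$ in $(7/4)^{n+o(n)}$ rounds.

Apply stage $j$ to the current image of the compact set $\{\min_x\eta_0(x)\ge1/(dj)\}$. Choose its $n$ so large that $\mathcal I_N\ge(d-1-1/j)\log N$ on this set at the end of the stage. Every interior prior lies in all but finitely many of these sets. ∎

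### A.3. Proof for Theorem 2

In this subsection and the next, implied constants may depend on the prior and the realization. Trajectories are jointly measurable in these two variables, so Fubini's theorem lets us exchange "almost surely" and "for almost every prior".

Put

$$
u_n(x)=-\log\eta_n(x),\qquad W_N(a)=\sum_{n=0}^{N-1}(1-\eta_n(a)).
$$

Since $u_n(x)-u_{n-1}(x)=\log g_{n,x}(\eta_n)$, inequality (4) gives

$$
|u_N(x)-u_0(x)-\sigma_N(x|a)|\le e^{2B}W_N(a). \tag{A3}
$$

#### Doubt Costs Information

**Lemma 3.** *Let $(\mathcal G_j)$ be a filtration. Let $\xi_j$ be uniformly bounded and $\mathcal G_{j+1}$-measurable, with $\mathbb E[\xi_j|\mathcal G_j]\ge c>0$. Let $w_j\in[0,1]$ be $\mathcal G_j$-measurable. Then, almost surely,*

$$
\sum_{j<J}w_j\xi_j\ge\frac c2\sum_{j<J}w_j-O(1).
$$

*Proof.* We have $e^{-z}\le1-z+z^2$ for $|z|\le1$, and $w_j^2\le w_j$. Hence $\exp[-t\sum_{j<J}w_j(\xi_j-c/2)]$ is a nonnegative supermartingale for a sufficiently small fixed $t>0$. It is therefore almost surely bounded. ∎

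For each pair $x<x'$, apply Lemma 3 with

$$
\mathcal G_j=\mathcal F_{jm},\qquad w_j=\eta_{jm}(x)\eta_{jm}(x'),\qquad \xi_j=\sum_{k=jm+1}^{(j+1)m}v_k(x,x').
$$

Within $m$ rounds, each coordinate of $\eta$ changes by a factor of at most $e^{mB}$, and so does the doubt. Also

$$
\sum_{x<x'}\eta_n(x)\eta_n(x')=\tfrac12\Big(1-\sum_x\eta_n(x)^2\Big)\ge\tfrac12\epsilon_n .
$$

Thus (5) gives $\mathcal I_{Jm}\ge\frac c4e^{-(4+2m)B}\sum_{j<J}\epsilon_{jm}-O(1)$. Together with (8), this shows that almost every prior satisfies

$$
T_N=O(1+\mathcal I_N)=O(\log N). \tag{A4}
$$

For optimality, take the sequence of Appendix A.2 with $d=2$, which is regular. In its $q^+$ rounds, (A2) gives $I_k(\eta_k)\le r_k/(r_k+1)^2\le\epsilon_k$. Only those rounds were counted in the lower bound, so $\limsup_NT_N/\log N\ge1$ for every interior prior.

#### Volume in a Moving Frame

**Lemma 4.** *Fix a deterministic sequence with spreads at most $B$, and an input $a$. For almost every prior, the following implication holds. If there is a constant $C$ such that $W_N(a)\le C(1+\mathcal I_N)$ for a set of $N$ of density one, then $W_\infty(a)<\infty$.*

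*Proof.* By countability, we may fix an integer $C$ and consider only priors with $\|\theta_0\|\le C$. Let $E_N$ be the set of these priors with $W_N(a)\le C(1+\mathcal I_N)$.

On $E_N\cap\{k\le\mathcal I_N<k+1\}$, inequality (A3) places $\theta_N$ in the ball of radius $C+2e^{2B}C(k+2)$ centered at $-\sigma_N(\cdot|a)$. This center does not depend on the prior. By (2) and (3), the volume of that set of priors is at most

$$
d\,[C+2e^{2B}C(k+2)]^{d-1}e^{-k}.
$$

Multiplying by $k+1$ and summing over $k\ge0$ gives $\sup_N\int_{E_N}\mathcal I_N\,d\theta_0<\infty$. By Fatou's lemma,

$$
\liminf_{M\to\infty}\frac1M\sum_{N\le M}\mathcal I_N\mathbf 1_{E_N}<\infty
$$

almost everywhere. If a prior belongs to $E_N$ for a set of $N$ of density one, this lower limit equals $\mathcal I_\infty$, because $\mathcal I_N$ is nondecreasing. Hence $W_\infty(a)\le C(1+\mathcal I_\infty)<\infty$. ∎

#### The Two Alternatives

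Suppose that alternative 2 fails. Then $\delta=\inf_n\eta_n(a)>0$ for some $a$. If $a$ is a most probable input at time $n$, then $1-\eta_n(a)=\epsilon_n$. Otherwise $\epsilon_n\ge\eta_n(a)\ge\delta$. Thus $W_N(a)\le T_N/\delta$ for all $N$, and (A4) with Lemma 4 gives alternative 1. The two alternatives are clearly exclusive. ∎

### A.4. Proof for Theorem 3

Let the *leader* $a_n$ be the most probable input of $\eta_n$, with ties broken by a fixed rule. Then $0\le u_n(a_n)\le\log d$. Put $\tau_N(b)=\#\{0\le n<N:a_n=b\}$.

Call $n$ a *switch* if $a_n\ne a_{n-1}$. At a switch, $\epsilon_{n-1}\ge\eta_{n-1}(a_n)\ge e^{-B}/d$. So there are at most $de^BT_N$ switches up to time $N$. Applying (4) in round $k$ with $a=a_{k-1}$ gives

$$
u_N(x)=\sum_{k=1}^N\ell_k(x|a_{k-1})+O(1+T_N). \tag{A5}
$$

We consider only priors satisfying (A4).

#### Ranked Sequences

Divide time into blocks of the length $m$ in (10). For each pair $a\succ b$, apply Lemma 3 with $\mathcal G_j=\mathcal F_{jm}$, $w_j=\mathbf 1\{a_{jm}=b\}$ and $\xi_j=\sum_{k=jm+1}^{(j+1)m}\ell_k(a|b)$. Up to time $N$, only $O(1+T_N)$ blocks contain a switch or are incomplete, and each contributes a bounded amount. Therefore, simultaneously for all these pairs,

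$$
\sum_{k\le N:\ a_{k-1}=b}\ell_k(a|b)\ge\frac c{2m}\tau_N(b)-O(1+T_N).
$$

Now let $a$ be the highest-ranked input that leads infinitely often. In (A5) with $x=a$, leaders above $a$ contribute $O(1)$, and $a$ itself contributes zero. Hence

$$
u_N(a)\ge\frac c{2m}\big(N-\tau_N(a)\big)-O(1+T_N).
$$

Whenever $a_N=a$, the left side is at most $\log d$. At all such times,

$$
N-\tau_N(a)=O(1+T_N)=O(\log N). \tag{A6}
$$

These times have density one. Indeed, given any $N$, let $N'\ge N$ be the next time at which $a$ leads. Then $N'-N\le N'-\tau_{N'}(a)=O(\log N')$, so $N'\le2N$ for large $N$. It follows that $N-\tau_N(a)\le N'-\tau_{N'}(a)=O(\log N)$.

On this density-one set of times, (A6) and (A4) give

$$
W_N(a)\le T_N+N-\tau_N(a)=O(1+\mathcal I_N).
$$

By Lemma 4, $W_\infty(a)<\infty$ for almost every prior. This is radicalization with finite total doubt.

#### Sequences with Nonzero Averages

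By Theorem 2, it suffices to show that there are finitely many switches, since a permanent leader keeps probability at least $1/d$. Suppose instead that switches occur at times $t_1<t_2<\cdots$.

We first select good times by a record argument of the kind used by Pliss [14]. By (A4), $j=O(\log t_j)$, so $t_j\rho^{-j}\to\infty$ for some $\rho>1$. Hence infinitely many $j$ satisfy $t_i\le\rho^{i-j}t_j$ for all $i\le j$. Restrict attention to these $j$. They satisfy $\sum_{i\le j}t_i=O(t_j)$.

Put $\lambda(b|b)=0$ and

$$
R(n)=\max_{k\le n}\max_{x,b}|\sigma_k(x|b)-k\lambda(x|b)|.
$$

Since $R(n)=o(n)$, we get $\sum_{i\le j}R(t_i)=o(t_j)$. Splitting the sum in (A5) at the switches therefore gives, uniformly for $n\le t_j$,

$$
u_n(x)=\sum_b\lambda(x|b)\,\tau_n(b)+o(t_j). \tag{A7}
$$

Pass to a subsequence along which $\tau_{t_j}/t_j$ converges to a probability vector $\omega$. Let $\bar L$ be any accumulation point of the bounded vectors $\frac1N\sum_{k\le N}L_k$, and choose $a$ maximizing $\bar L$ on $\operatorname{supp}\omega$. By (6), $\lambda(a|b)\ge\bar L(a)-\bar L(b)\ge0$ for $b\in\operatorname{supp}\omega$. As the averages are nonzero, $\lambda(a|b)>0$ for every such $b\ne a$.

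Let $n\le t_j$ be the last time with $a_{n-1}=a$. Then $\tau_n(a)=\tau_{t_j}(a)$. Also $a_n\ne a$, by maximality if $n<t_j$, and because $t_j$ is a switch otherwise. Both $u_n(a)$ and $u_n(a_n)$ lie in $[0,B+\log d]$.

Equation (A7) with $x=a$ now gives $\tau_n(b)=o(t_j)$ for all $b\ne a$. Equation (A7) with $x=a_n$ then gives $\lambda(a_n|a)\,\omega(a)\to0$. This is impossible, since $\omega(a)>0$ and $\lambda(a_n|a)$ takes finitely many nonzero values. ∎

### A.5. Proof for Theorem 4

By Theorem 2, almost every prior in $\mathcal B_a$ has $W_\infty(a)<\infty$. By (4), the increments of $u_N(x)-\sigma_N(x|a)$ are then absolutely summable. So $\eta_N(x)e^{\sigma_N(x|a)}$ has a positive finite limit. Since $\sum_N\sum_{x\ne a}\eta_N(x)=W_\infty(a)$, condition 1 implies condition 2.

Assume condition 2 and call the sum $\Sigma$. If $W_N(a)\le1$, then (A3), applied at each time up to $N$, gives

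$$
W_{N+1}(a)\le(1-\eta_0(a))\exp(e^{2B})\,\Sigma .
$$

The right side is at most $1$ when $\eta_0$ is sufficiently near $\delta_a$. Induction from $W_0(a)=0$ gives $W_\infty(a)\le1$, which proves condition 3. Condition 3 clearly implies condition 1. ∎

### A.6. Proof for Theorem 5

#### Two Inequalities

We use two standard consequences of Jensen's inequality [15, 16]. Let $\gamma$ be interior and put $\mathcal D(\gamma)=D_{\rm KL}(q\|\varphi\gamma)$. Since $[\varphi F\gamma](y)/[\varphi\gamma](y)=\sum_x\pi(x|y)g_x(\gamma)$, taking logarithms and averaging over $q$ gives

$$
\mathcal D(\gamma)-\mathcal D(F\gamma)\ge D_{\rm KL}(F\gamma\|\gamma). \tag{A8}
$$

Next let $s$ be a fixed point with $\varphi s>0$ on $\operatorname{supp}q$, and put $V(\gamma)=D_{\rm KL}(s\|\gamma)$. For $x\in\operatorname{supp}s$, the weights $q(y)\varphi(y|x)/[\varphi s](y)$ sum to one. Jensen's inequality with these weights, followed by $\log t\ge1-1/t$, gives

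$$
\sum_xs(x)\log g_x(\gamma)\ge\sum_yq(y)\log\frac{[\varphi s](y)}{[\varphi\gamma](y)}\ge1-\sum_x\gamma(x)g_x(s).
$$

Equivalently,

$$
V(F\gamma)\le V(\gamma)+h(\gamma),\qquad h(\gamma)=\sum_x\gamma(x)\big(g_x(s)-1\big). \tag{A9}
$$

#### Every Trajectory Converges Exponentially

Let $\varphi_*$ be the smallest positive entry of $\varphi$. Since $\eta_n=F\eta_{n+1}$, the state $\eta_n$ gives mass at least $q(y)$ to $\{x:\varphi(y|x)>0\}$. So an infinite trajectory stays in the compact convex set $\{\gamma:\varphi\gamma\ge\varphi_*q\}$. On this set $\mathcal D$ is bounded and $g$ is Lipschitz.

By (A8), $\sum_nD_{\rm KL}(\eta_n\|\eta_{n+1})<\infty$. Pinsker's inequality gives $\eta_{n+1}-\eta_n\to0$, so every accumulation point is fixed. This step follows [5].

If two accumulation points $s,s'$ have the same support, then $t=\varphi s'/\varphi s$ satisfies $\mathbb E_qt=\sum_xs'(x)g_x(s)=1$. Likewise $\mathbb E_qt^{-1}=1$. Since $t+t^{-1}\ge2$, this forces $t=1$ on $\operatorname{supp}q$, and so $g(s)=g(s')$. Thus $g(\eta_n)$ has finitely many accumulation points. Its steps tend to zero, so it converges to some vector $G$.

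Now use the identity

$$
\eta_n(x)=\eta_0(x)\Big/\prod_{k=1}^ng_x(\eta_k). \tag{A10}
$$

Because $\eta_n(x)\le1$, we must have $G_x\ge1$. If $G_x>1$, then $\eta_n(x)$ decays exponentially. Fix an accumulation point $s$. As $g(s)=G$, the numbers $h(\eta_n)$ in (A9) are nonnegative and decay exponentially. For $n'>n$,

$$
V(\eta_n)\le V(\eta_{n'})+\sum_{k=n+1}^{n'}h(\eta_k).
$$

Letting $\eta_{n'}\to s$ along a subsequence gives $V(\eta_n)\le\sum_{k>n}h(\eta_k)$. By Pinsker's inequality, $\eta_n\to s$ exponentially fast.

If $G_x=1$, then $\log g_x(\eta_k)$ is therefore summable, and (A10) gives $s(x)>0$. So $s$ is strict. If $s$ is interior, then $h=0$, and hence $\eta_n=s$ for all $n$.

#### Every Strict Fixed Point Occurs

Let $s$ be strict, with support $S$. If $S=X$, use the constant trajectory. Otherwise put $G_x=g_x(s)$ and $\rho=\min_{x\notin S}G_x>1$.

Fix a small $\delta>0$. For each $n$, define an interior state $z_n$ by setting $z_n(x)=\delta G_x^{-n}$ off $S$ and making it proportional to $s$ on $S$. Define $z_{k-1}=Fz_k$ for $k=n,\dots,1$. We claim that

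$$
\tfrac12\delta G_x^{-k}\le z_k(x)\le2\delta G_x^{-k}\qquad(x\notin S,\ 0\le k\le n). \tag{A11}
$$

This holds for $k=n$. Suppose that it holds for all indices from $k$ to $n$. The constants that follow are independent of $n$, $k$ and $\delta$. We have $V(z_n)=O(\delta\rho^{-n})$, so (A9) gives $V(z_i)=O(\delta\rho^{-i})$ for $k\le i\le n$. Hence

$$
\|z_i-s\|_1=O(\sqrt\delta\,\rho^{-i/2}). \tag{A12}
$$

Since $\log g_x$ is Lipschitz near $s$, it follows that $\sum_{i=k}^n|\log(g_x(z_i)/G_x)|\le\log2$ when $\delta$ is small. The identity $z_{k-1}(x)=z_n(x)\prod_{i=k}^ng_x(z_i)$ then proves (A11) for $k-1$. Thus (A11) and (A12) hold for all indices from $0$ to $n$.

Let $n\to\infty$ and extract a diagonal subsequence of these finite trajectories. The limit is an infinite sequence with $F\eta_k=\eta_{k-1}$ that still satisfies (A11) and (A12). It is therefore interior and converges to $s$.

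#### Mixed Limits Are Exceptional

Suppose that the limit $s$ of a trajectory gives positive mass to two inputs that are not twins. For $x\in\operatorname{supp}s$, the function $f_x$ in (A1) converges along the trajectory to $\varphi(\cdot|x)/\varphi s$. So $\liminf_nI(\eta_n)>0$. Also $\|\theta_N\|=O(N)$ by (A10). For all large $N$, the prior therefore belongs to $F^N(A_N)$, where

$$
A_N=\Big\{\theta:\ \|\theta\|\le N^2,\ \ \sum_{j=0}^{N-1}I(F^j\theta)\ge\sqrt N\Big\}.
$$

For any $C^1$ map, injective or not, the volume of an image is at most the integral of the absolute Jacobian. By (2) and (3),

$$
\operatorname{vol}F^N(A_N)\le d\,N^{2(d-1)}e^{-\sqrt N}.
$$

This is summable, so these priors form a null set. ∎

### A.7. Proof for Theorem 6

#### Choosing the Evidence

For any input $a$, the map $q\mapsto\big(\sum_yq(y)\varphi(y|x)/\varphi(y|a)\big)_{x\in X}$ is a linear isomorphism of $\mathbb R^d$. It sends the full-support distribution $\varphi(\cdot|a)$ to $\mathbf 1$, and its $a$-component is $\sum_yq(y)$. So full-support evidence can give the numbers $\ell(x|a)$, $x\ne a$, any prescribed signs.

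We also use the following fact from the proof of [5, Theorem 6]. There are an input $a$, full-support evidence $q^{(1)}$ and a constant $\rho<1$ such that every hack with $q^{(1)}$ multiplies each ratio $\eta(x)/\eta(a)$, $x\ne a$, by at most $\rho$. Letting the state approach $\delta_a$ shows that this evidence has $\alpha_x:=\ell(x|a)>0$ for $x\ne a$. Put $\alpha=\min_{x\ne a}\alpha_x$.

#### Gathering and Carrying the Priors

All estimates below are uniform on $K$. Apply $q^{(1)}$ for $n$ rounds. Then $W_n(a)=O(1)$, so (A3) gives $u_n(x)=n\alpha_x+O(1)$ for $x\ne a$. If $a=b$, this already brings $K$ arbitrarily close to $\delta_b$.

Otherwise choose $q^{(2)}$ with $\ell(b|a)=-\beta<0$ and $\ell(x|a)>0$ for $x\ne a,b$. Apply it for $n'=\lfloor(n\alpha_b-C)/\beta\rfloor$ rounds, where $C$ is a large constant. As long as the error in (A3), restarted at time $n$, is at most $1$, we have

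$$
1-\eta_{n+i}(a)=O\big(e^{i\beta-n\alpha_b}+e^{-n\alpha}\big).
$$

The sum of these bounds over $i\le n'$ is $O(e^{-C})+O(ne^{-n\alpha})$. For $C$ large and then $n$ large, induction shows that the error never exceeds $1$. At time $n+n'$ we thus have $u(b)=O(1)$ and $u(x)\ge n\alpha-O(1)$ for $x\ne a,b$.

Continue with $q^{(2)}$ for $\lfloor\sqrt n\rfloor$ more rounds. Each round changes $u$ by at most the spread, so the states stay within $o(1)$ of the edge joining $\delta_a$ and $\delta_b$.

By Lemma 1 for these two inputs, $\log(g_a/g_b)$ is nondecreasing along the edge from $\delta_a$ to $\delta_b$. Its value at $\delta_a$ is $\beta$. By uniform continuity, each of the further hacks multiplies $\eta(b)/\eta(a)$ by at least $e^{\beta/2}$ when $n$ is large. The image of $K$ therefore lies in any prescribed neighborhood of $\delta_b$ for sufficiently large $n$.

#### Concluding the Proof

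For part 1, finish with constant evidence $q^{(3)}$ satisfying $\ell(x|b)>0$ for all $x\ne b$. By Theorem 4, it radicalizes all interior states near $\delta_b$ to $b$.

For part 2, let the targets $b_j$ cycle through $X$. At stage $j$, use $q^{(1)}$ and the appropriate $q^{(2)}$ to bring the current image of $\{\min_x\eta_0(x)\ge1/(dj)\}$ within $1/j$ of $\delta_{b_j}$. Every interior trajectory then accumulates at every pure state. Only finitely many full-support distributions are used, and the columns of $\varphi$ are distinct, so the sequence is regular. ∎
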